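# ENVELOPE THEOREMS FOR PAYOFFS WITH UNBOUNDED SLOPES

Claude

*Autonomous unpublished manuscript*

The integral envelope theorem of Milgrom and Segal (2002) requires a common integrable bound on the derivatives of the payoffs in the parameter. This paper weakens that requirement, keeping the choice set arbitrary. We attach to each payoff a *risk index* $R$, the square root of a sum of squared normalized losses from small fair gambles on the parameter. For absolutely continuous payoffs on $[0,1]$ whose supremum is finite at the endpoints, the value function is absolutely continuous under either of two conditions: the index has a common integrable bound, or the derivatives have such a bound wherever their magnitude is less than $R\log^\alpha(e+R)$, for some $\alpha>1$. The envelope formula follows if, almost everywhere, there is an optimal choice at which the derivative exists or the index is finite. The square cannot be replaced by a higher power, and $\alpha$ cannot be lowered to one. Applications cover payoff equivalence, approximately convex payoffs, and payoffs of critical Sobolev smoothness.

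KEYWORDS: Envelope theorem, absolute continuity, square function, martingale, mechanism design.

## 1. INTRODUCTION

AN INTEGRAL ENVELOPE THEOREM recovers the value of a maximization problem from the marginal effect of the parameter at the optimal choices. Since Mirrlees (1971), this has been the usual way to turn incentive constraints into formulas for payments. The choice set is then a menu selected by a designer, so the useful hypotheses are those that can be checked on the payoffs before the menu is known.

The standard result of this kind is Theorem 2 of Milgrom and Segal (2002). If the payoffs $f(x,\cdot)$ are absolutely continuous and $|f_t(x,t)|\le b(t)$ for one integrable function $b$, then the value function is absolutely continuous. If the payoffs are also differentiable and optimal choices exist almost everywhere, it is an integral of $f_t$ along those choices. Sinander (2022) obtains the same conclusion under a condition of absolute equicontinuity, but that condition still implies an integrable bound on the derivatives.[^1] Other work treats special payoffs, such as those convex in the parameter (Krishna and Maenner (2001)), or studies derivatives of the value function at a given point.[^2]

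This paper shows that the bound on derivatives can be confined to some of the pairs $(x,t)$, or replaced altogether by a condition on curvature. Take the largest expected loss from a fair gamble that moves the parameter by at most $r$, and divide it by $r$. The risk index $R(x,t)$ is the Euclidean norm of the sequence of these ratios at $r=1,\frac12,\frac14,\dots$. Our main result, Theorem 3, concerns absolutely continuous payoffs whose supremum is finite at the endpoints. It proves that the value function is absolutely continuous in each of two cases:

- The index has a common integrable bound. Nothing is then required of the size of the slopes.
- For some $\alpha>1$, the Milgrom–Segal bound holds where $|f_t|<R\log^\alpha(e+R)$. Slopes that are steep relative to the index are exempt.

The second case contains the Milgrom–Segal theorem, and the first contains continuous convex payoffs. In both, the integral formula holds if optimal choices exist almost everywhere, and differentiability at those choices need not be assumed where the index is finite. There are families of smooth payoffs with $\sup_x|f_t(x,t)|=\infty$ at *every* $t$ to which the theorem applies under every price schedule that leaves the value finite at the endpoints.

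The intuition is that the value function lies above the optimal payoff and touches it, so it cannot bend downward more than that payoff does. Its average slopes over a suitable sequence of shrinking intervals form a martingale, whose increments are controlled by downward bending. Martingale increments are orthogonal. It is therefore the sum of their squares that matters, whereas a bound on the slope of an individual payoff would call for their plain sum.

Square functions of this general type go back to Marcinkiewicz (1938), Stein and Zygmund (1964), and Dorronsoro (1985); see also Cufí, Nicolau, Seeger, and Verdera (2017). Square summability is the classical threshold for absolute continuity of a single function under a two-sided bound on second differences (Weiss and Zygmund (1959), John and Nirenberg (1961), Kahane (1969)). Those results count bending in both directions. Maximization creates convex kinks, so a value function does not inherit their hypotheses. Our main technical step is a pair of one-sided inequalities, which to our knowledge are new. Their form follows Burkholder and Gundy (1970) and Fefferman and Stein (1972), and the device of touching a graph with parabolas comes from elliptic regularity theory (Caffarelli and Cabré (1995)).

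Section 2 contains the theorems and two examples showing that their exponents are optimal. Section 3 gives applications, and Section 4 concludes.

## 2. GENERAL RESULTS

Let $X$ be any nonempty set and let $f:X\times[0,1]\to\mathbb R$. Write

$$V(t)=\sup_{x\in X}f(x,t),\qquad X^*(t)=\{x\in X: f(x,t)=V(t)\}.$$

The *envelope formula* for a selection $x^*(t)\in X^*(t)$ is

$$V(t)=V(0)+\int_0^t f_t(x^*(s),s)\,ds\qquad\text{for all }t\in[0,1].\tag{1}$$

Lebesgue measure is written $|\cdot|$. The letter $C$ denotes an absolute constant that may change from line to line, and a subscript indicates dependence on an exponent.

DEFINITION: Let $u:[0,1]\to\mathbb R$ be continuous. Its *premium* $P_u(t,r)$ is the supremum of $u(t)-\mathbb E\,u(Z)$ over random variables $Z$ that have mean $t$ and take at most two values, both in $[0,1]\cap[t-r,t+r]$. Its *risk index* is

$$R_u(t)=\Big(\sum_{j=0}^\infty\big(2^jP_u(t,2^{-j})\big)^2\Big)^{1/2}\in[0,\infty].\tag{2}$$

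For $u=f(x,\cdot)$ we write $P(x,t,r)$ and $R(x,t)$.

The premium is nonnegative, nondecreasing in $r$, and lower semicontinuous in $t$, so the index is measurable. Both are sublinear in $u$, vanish when $u$ is convex, and are unchanged when an affine function is added to $u$. Their link with maximization is the immediate implication

$$v\le u\ \text{ and }\ v(t)=u(t)\quad\Longrightarrow\quad R_u(t)\le R_v(t).\tag{3}$$

We begin with the formula at a single point.

THEOREM 1: *Suppose that $V$ is differentiable at $t\in(0,1)$, that $x\in X^*(t)$, and that $f(x,\cdot)$ is continuous. If $R(x,t)<\infty$, then $f_t(x,t)$ exists. Whenever it exists, it equals $V'(t)$.*

PROOF: Let $L(h)$ and $Q(h)$ be the slopes of $f(x,\cdot)$ over $[t-h,t]$ and $[t,t+h]$. Optimality gives $L(h)\ge V'(t)-o(1)$ and $Q(h)\le V'(t)+o(1)$ as $h\downarrow0$. This proves the last assertion, which is part of Theorem 1 of Milgrom and Segal (2002). If $R(x,t)<\infty$, then $P(x,t,h)=o(h)$, so $L(h)-Q(h)\le 2P(x,t,h)/h\to0$. Both slopes therefore tend to $V'(t)$. *Q.E.D.*

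The difficulty lies in proving that $V$ is absolutely continuous. For this we estimate the derivative of a single function by its index. Let $\operatorname{conv}u$ be the greatest convex function below a continuous function $u$. It is absolutely continuous, agrees with $u$ at $0$ and $1$, and is affine on each component of $\{\operatorname{conv}u<u\}$.

THEOREM 2: *Let $u:[0,1]\to\mathbb R$ be absolutely continuous, and put $g=u'-(\operatorname{conv}u)'$. For all $\lambda>0$ and $K\ge2$,*

$$|\{|g|>\lambda\}|\le C\int_0^1\min\{1,R_u(t)^2/\lambda^2\}\,dt,\tag{4}$$

$$|\{|g|>\lambda,\ R_u\le\lambda/K\}|\le C\,\frac{\log K}{K}\,\frac{\|g\|_1}{\lambda}.\tag{5}$$

PROOF: *Step 1: A martingale.* Put $v=u-\operatorname{conv}u\ge0$, so that $v'=g$. For $k\in\mathbb Z$, define

$$v_k(t)=v(t)+2^kt^2,\qquad w_k=\operatorname{conv}v_k,\qquad F_k=\{v_k=w_k\}.$$

Since $2^kt^2\le w_k\le v_k$, the closed set $F_k$ contains the zeros of $v$, including $0$ and $1$. Since $w_k+2^kt^2$ is convex,

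$$w_k+2^kt^2\le w_{k+1}\le v_{k+1},\quad\text{with equalities on }F_k.\tag{6}$$

Hence $F_k\subset F_{k+1}$.

Call the components of $[0,1]\setminus F_k$ the *gaps of level $k$*. Any two gaps are nested or disjoint, so a finite union of gaps is a disjoint union of some of them. Passing to countable unions gives the following *covering property*: if $|J\cap E|\le\gamma|J|$ for every $J$ in a collection of gaps, then their union $U$ satisfies $|U\cap E|\le\gamma|U|$.

On a gap $J=(a,c)$ of level $k$, the function $v_k$ lies above its chord. Therefore

$$v(t)-\frac{(c-t)v(a)+(t-a)v(c)}{c-a}\ge2^k(t-a)(c-t)\qquad(t\in J).\tag{7}$$

The same inequality holds for $u$, because $v>0$ on $J$ and so $\operatorname{conv}u$ is affine there.

For $t\notin F_k$, let $J_k(t)$ be the gap of level $k$ containing $t$, let $d_k(t)$ be the distance from $t$ to its nearer endpoint, and let $\theta_k(t)=2^k|J_k(t)|$. Set $\theta_k=0$ on $F_k$. Sums over $k$ that involve $J_k(t)$ run over the levels with $t\notin F_k$.

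Regard $[0,1]$ as a probability space. The Borel sets that contain or miss each gap of level $k$ form a $\sigma$-algebra $\mathcal F_k$, increasing in $k$. The conditional expectation $\mathbb E_k$ averages over each gap of level $k$ and acts as the identity on $F_k$. Define

$$M_k=\mathbb E_kg,\qquad D_k=M_{k+1}-M_k.$$

We claim that, almost everywhere,

$$|M_k|\le2^{k+1},\qquad |D_k|\le3\theta_k,\qquad \theta_k\le2\,\mathbb E_k|g|.\tag{8}$$

We have $w_k'=\mathbb E_kv_k'$, since $w_k$ equals $v_k$ on $F_k$ and equals the chord of $v_k$ on each gap. Thus $M_k=w_k'-2^{k+1}\mathbb E_kt$. The convex function $w_k$ lies above $2^kt^2$ and meets it at both endpoints, so its slopes are in $[0,2^{k+1}]$. This gives the first bound.

On $F_k$ we have $D_k=0$. On a gap $(a,c)$ of level $k$, where $M_k$ is a constant $m$, we have $w_k'=m+2^k(a+c)$. By (6) and convexity, the slopes of $w_{k+1}$ on this gap lie between $m+2^k(3a+c)$ and $m+2^k(a+3c)$. Subtracting $2^{k+2}\mathbb E_{k+1}t$, which lies in $[2^{k+2}a,2^{k+2}c]$, gives the second bound.

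At the midpoint of $J$, the left side of (7) is at most $\frac12\int_J|g|$. Hence $2^k|J|^2\le2\int_J|g|$, which is the third bound.

The last inequality also shows that the gaps shrink uniformly as $k\to\infty$. So $M_k\to g$ at the differentiability points of $v$. As $k\to-\infty$, (8) gives $M_k\to0$. Consequently $g=\sum_{k\in\mathbb Z}D_k$ almost everywhere.

*Step 2: Comparison with the index.* For $t\notin F_k$, take $j\ge0$ with $2^{-j-1}<|J_k(t)|\le2^{-j}$. The gamble with mean $t$ on the endpoints of $J_k(t)$ is admissible for $P_u(t,2^{-j})$. By (7), this premium is at least $2^kd_k|J_k|/2$, so

$$2^kd_k(t)\le4\cdot2^jP_u(t,2^{-j})\le4R_u(t).\tag{9}$$

Fix $t$ and $j$, and consider the levels $k$ that correspond to this $j$ and satisfy $d_k\ge|J_k|/8$. For them,

$$\theta_k\le2^{k-j}<2\theta_k\le16\cdot2^kd_k\le64\cdot2^jP_u(t,2^{-j}).$$

The numbers $2^{k-j}$ are distinct powers of two, so their squares sum to at most $4/3$ times the largest square. Summing over $j$ yields

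$$\sum_k\theta_k(t)^2\,\mathbf 1\{d_k(t)\ge|J_k(t)|/8\}\le CR_u(t)^2.\tag{10}$$

*Step 3: Proof of (4).* Let $E=\{R_u\le\lambda\}$. Call a gap $J$ *good* if $|J\cap E|\ge|J|/2$. By the covering property, the union $U$ of all other gaps has measure at most $2|\{R_u>\lambda\}|$.

In a good gap $J$ of level $k$, the points of $E$ with $d_k\ge|J|/8$ have measure at least $|J|/4$. Let $\eta_k$ be the indicator of the union of the good gaps of level $k$. It is $\mathcal F_k$-measurable, so the functions $\eta_kD_k$ are orthogonal. By (8) and (10),

$$\Big\|\sum_k\eta_kD_k\Big\|_2^2\le9\sum_k\int\eta_k\theta_k^2\le36\int_E\sum_k\theta_k^2\,\mathbf 1\{d_k\ge|J_k|/8\}\le C\int_ER_u^2.$$

Outside $U$, the series on the left equals $g$ almost everywhere. Chebyshev's inequality gives (4).

*Step 4: Proof of (5).* Now let $\mu=\lambda/K$ and $E=\{R_u\le\mu\}$. Define

$$\tau=\inf\{k:\max(|M_k|,\theta_k)>\lambda/8\}.$$

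This stopping time is bounded below, because $\max(|M_k|,\theta_k)\le2^{k+1}$. By (8) and Doob's maximal inequality,

$$|\{\tau<\infty\}|\le|\{\sup\nolimits_k\mathbb E_k|g|>\lambda/16\}|\le16\|g\|_1/\lambda.$$

Where $\tau$ is finite, $|M_\tau|\le|M_{\tau-1}|+3\theta_{\tau-1}\le\lambda/2$. Thus almost every point with $|g|>\lambda$ has $\tau<\infty$ and $|g-M_\tau|>\lambda/2$, and so lies in a gap of level $\tau$. The gaps on which $\tau$ equals their level are disjoint and lie in $\{\tau<\infty\}$. It therefore suffices to show, for any gap $I$ of any level $l$, that

$$\Big|\Big\{t\in I\cap E:\Big|\sum_{k\ge l}D_k\Big|>\lambda/2\Big\}\Big|\le C\,\frac{\log K}K\,|I|.\tag{11}$$

Take $\rho\ge\mu$, to be chosen below. Call a gap $J$ of level $k$ *large* if $2^k|J|>\rho$. By (9), every point of $J\cap E$ is within $4\mu2^{-k}$ of an endpoint of $J$. So a large gap satisfies $|J\cap E|\le8(\mu/\rho)|J|$. The union $U$ of the large gaps of levels $k\ge l$ inside $I$ then satisfies

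$$|U\cap E|\le8(\mu/\rho)|I|.\tag{12}$$

Let $\chi_k$ be the indicator of the union of the gaps of level $k$ that meet $E$ and are not large. We claim that, at every $t$,

$$\sum_k\chi_k(t)\theta_k(t)^2\,\mathbf 1\{d_k(t)\ge|J_k(t)|/4\}\le C\rho^2.\tag{13}$$

It is enough to bound the sum over $k\le m$, for an arbitrary $m$ with $\chi_m(t)=1$. Choose $t'\in J_m(t)\cap E$. The points $t$ and $t'$ share their gaps at all levels $k\le m$. If $|J_k|\ge8|J_m|$ and $d_k(t)\ge|J_k|/4$, then $d_k(t')\ge|J_k|/8$. These levels contribute at most $C\mu^2$, by (10) at $t'$. If $|J_k|<8|J_m|$, then $\theta_k\le2^{k-m+3}\theta_m\le2^{k-m+3}\rho$, and these levels contribute at most $C\rho^2$. This proves (13).

The condition $d_k\ge|J_k|/4$ holds on exactly half of each gap. Averaging (13) over a gap of level $n$ and using (8), we obtain an absolute constant $C_1$ such that, with $B=C_1\rho$,

$$\mathbb E_n\sum_{k\ge n}(\chi_kD_k)^2\le B^2\quad\text{and}\quad|\chi_nD_n|\le B\qquad\text{for all }n.$$

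We now use the John–Nirenberg argument on the martingale $Y_n=\sum_{l\le k<n}\chi_kD_k$, with normalized measure on $I$. Starting at any stopping time, the conditional probability that $Y$ ever moves by more than $2B$ is at most $1/4$, by the maximal inequality. When it first does so, it has moved by at most $3B$. Iteration shows that $\sup_n|Y_n|>3Bi$ with probability at most $4^{-i}$, for each integer $i\ge0$.

On $(I\cap E)\setminus U$ we have $\chi_kD_k=D_k$ for all $k\ge l$. With (12), the left side of (11) is thus at most

$$\big(8\mu/\rho+4^{\,1-\lambda/(6C_1\rho)}\big)|I|.$$

If $K\ge6C_1\log K$, the choice $\rho=\lambda/(6C_1\log K)$ is allowed and gives (11). Otherwise $(\log K)/K>1/(6C_1)$, and (5) follows directly from Markov's inequality. *Q.E.D.*

We can now prove the main result. Write $\Phi_\alpha(s)=s\log^\alpha(e+s)$, with $\Phi_\alpha(\infty)=\infty$.

THEOREM 3: *Suppose that each $f(x,\cdot)$ is absolutely continuous and that $V(0)$ and $V(1)$ are finite. Let $b:[0,1]\to\mathbb R_+$ be integrable, and suppose that one of the following holds, with exceptional null sets that may depend on $x$:*

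(A) *For every $x$ and almost every $t$, $R(x,t)\le b(t)$.*

(B) *There is an $\alpha>1$ such that, for every $x$ and almost every $t$,*

$$|f_t(x,t)|\le b(t)\qquad\text{or}\qquad|f_t(x,t)|\ge\Phi_\alpha(R(x,t)).$$

*Then $V$ is finite and absolutely continuous on $[0,1]$.*

*Suppose further that, for almost every $t$, we have $x^*(t)\in X^*(t)$ and either $f_t(x^*(t),t)$ exists or $R(x^*(t),t)<\infty$. Then $f_t(x^*(t),t)$ exists almost everywhere, is integrable, and satisfies* (1).

PROOF: For each rational $q$, the union of the relatively open sets $\{t:f(x,t)>q\}$ is the union of countably many of them. Hence there are $x_1,x_2,\dots$ such that $u_n=\max_{i\le n}f(x_i,\cdot)$ increases to $V$ everywhere.

Each $u_n$ is absolutely continuous. At almost every $t$, an index $i$ attaining the maximum satisfies $u_n'(t)=f_t(x_i,t)$ and, by (3), $R_{u_n}(t)\le R(x_i,t)$. So $u_n$ satisfies (A) or (B), as the case may be, with the same $b$ and $\alpha$. We show that $\{u_n'\}$ is uniformly integrable.

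Put $W_n=\operatorname{conv}u_n$ and $g_n=u_n'-W_n'$. The functions $W_n$ increase to a convex function $W\le\max\{V(0),V(1)\}$. Being finite, convex, and lower semicontinuous, $W$ is continuous on $[0,1]$. The convergence is uniform by Dini's theorem, and $W_n'\to W'$ almost everywhere by convexity. Moreover,

$$\|W_n'\|_1=W_n(0)+W_n(1)-2\min W_n\longrightarrow\|W'\|_1.$$

Therefore $W_n'\to W'$ in $L^1$, and $\{W_n'\}$ is uniformly integrable. It remains to treat $\{g_n\}$.

Under (A), inequality (4) gives

$$|\{|g_n|>\lambda\}|\le G(\lambda)\equiv C\int_0^1\min\{1,b(t)^2/\lambda^2\}\,dt,\qquad\int_0^\infty G(\lambda)\,d\lambda=2C\|b\|_1.$$

Thus $\int(|g_n|-L)_+\le\int_L^\infty G\to0$ as $L\to\infty$, uniformly in $n$, as required.

Under (B), let $Z_n=\{|g_n|>b+|W_n'|\}$. On this set $|u_n'|>b$, so almost everywhere on it

$$\Phi_\alpha(R_{u_n})\le|u_n'|\le2|g_n|.$$

On $Z_{n,i}=Z_n\cap\{2^i<|g_n|\le2^{i+1}\}$, with $i\ge1$, this implies $R_{u_n}\le C_\alpha2^ii^{-\alpha}$. For $i$ sufficiently large, independently of $n$, apply (5) with $\lambda=2^i$ and $K=i^\alpha/C_\alpha$ to get

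$$\int_{Z_{n,i}}|g_n|\le C_\alpha'\,i^{-\alpha}(\log i)\,\|g_n\|_1.$$

These coefficients are summable because $\alpha>1$. So there are numbers $\varepsilon_m\to0$ such that, for all large $m$, all $n$, and all measurable $T\subset[0,1]$,

$$\int_T|g_n|\le\int_T(b+|W_n'|)+2^m|T|+\varepsilon_m\|g_n\|_1.\tag{14}$$

Taking $T=[0,1]$ and $\varepsilon_m\le1/2$ shows that the finite numbers $\|g_n\|_1$ are bounded. Choosing first $m$ large and then $|T|$ small in (14) gives uniform integrability.

In either case the $u_n$ are uniformly bounded and share a modulus of absolute continuity. Their pointwise limit $V$ is thus finite and absolutely continuous. Under the further hypothesis, Theorem 1 gives $f_t(x^*(t),t)=V'(t)$ almost everywhere, and (1) follows. *Q.E.D.*

The Milgrom–Segal theorem is the case of (B) in which the first alternative always holds. The next example shows that the square in (2) cannot be replaced by a higher power. It uses a stopping construction in the spirit of Kahane (1969).

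EXAMPLE 1: Let $\omega_0,\omega_1,\dots$ be positive, with $\frac34\omega_k\le\omega_{k+1}\le\omega_k$ and $\sum\omega_k^2=\infty$. For a closed dyadic interval $I\subset[0,1]$ of length $2^{-k}$, write $k(I)=k$ and define

$$\phi_I(t)=2^{-k}\sin^2(2^k\pi t)\mathbf 1_I(t),\qquad f(I,t)=\sum_{I'\supset I}\omega_{k(I')}\phi_{I'}(t),$$

where the sum is over the dyadic intervals containing $I$, including $I$. These payoffs are continuously differentiable and vanish at $0$ and $1$. Since $0\le\phi_I\le2^{-k}$ and $\phi_I'$ has Lipschitz constant $2\pi^22^k$, we have $P_{\phi_I}(t,r)\le\min\{2^{-k},\pi^22^kr^2\}$. Hence

$$2^jP(I,t,2^{-j})\le\pi^2\sum_k\omega_k2^{-|k-j|}\le4\pi^2\omega_j.\tag{15}$$

If $k(I)=n$, then on $I$ the derivative $f_t(I,\cdot)$ equals

$$s_n(t)=\pi\sum_{k\le n}\omega_k\sin(2^{k+1}\pi t),$$

whose oscillation on $I$ is at most $4\pi^2\omega_0$. Salem and Zygmund (1947) prove that if a lacunary trigonometric series has bounded coefficients that are not square summable, then its partial sums, divided by their $L^2$ norms, are asymptotically standard normal on every set of positive measure. It follows that $\inf_ns_n(t)=-\infty$ almost everywhere.

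Let $X$ consist of the maximal dyadic intervals $I$ such that $s_{k(I)}\le-1$ throughout $I$. Their interiors are disjoint and cover almost all of $[0,1]$. If $t$ is interior to $I\in X$, any dyadic interval that contains both $t$ and a member of $X$ also contains $I$. So every term that contributes to any payoff at $t$ is a term of $f(I,t)$, and $I$ is optimal at $t$.

We obtain a selection with $f_t(x^*(t),t)\le-1$ almost everywhere, although $V(0)=V(1)=0$. Formula (1) fails, and by Theorem 1 the function $V$ is not absolutely continuous. With $\omega_k=(k+2)^{-1/2}$, the sequences in (15) are uniformly bounded in $\ell^q$ for every $q>2$.

The restriction on $\alpha$ is also needed.

EXAMPLE 2: For integers $n\ge N\ge16$, put

$$H_n=\frac{\log\log N}{\log\log n},\qquad h_n=H_n-H_{n+1},\qquad\lambda_n=(n!)^3.$$

Let $f(N,\cdot)$ start at zero and consist of consecutive linear pieces $n=N,N+1,\dots$, where piece $n$ has slope $\lambda_n$ and rises by $h_n$. It reaches $1$ at a point $T_N\le1/\lambda_N$, after which we keep it constant. It is absolutely continuous, nondecreasing, and convex on $[0,T_N]$.

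Let $t$ be interior to piece $n$, and put $r_n=H_{n+1}/\lambda_n$. The tangent line at $t$ stays below $f(N,\cdot)$ up to $t+r_n$, so $P(N,t,r)=0$ for $r\le r_n$. For every $r$, monotonicity gives

$$P(N,t,r)\le f(N,t)-f(N,\max\{t-r,0\})\le h_n+\min\{1,\lambda_{n-1}r\}.$$

Now $1\le1/(r_n\lambda_{n-1})\le n^4$ and $h_n/H_{n+1}\le1/(n\log n\log\log n)$. Summing squares over the scales $2^{-j}>r_n$ yields

$$R(N,t)\le\frac{2h_n}{r_n}+C\lambda_{n-1}\sqrt{\log n}\le\frac{C\lambda_n}{n\log n\log\log n}.$$

Since $\log\lambda_n\le3n\log n$, we get $\Phi_1(R(N,t))\le C\lambda_n/\log\log n$. This is at most $\lambda_n=f_t(N,t)$ once $N$ exceeds some absolute constant $N_0$.

With $X=\{N:N>N_0\}$, condition (B) therefore holds for $\alpha=1$ and $b=0$. The maximum is attained everywhere, yet $V(0)=0$ and $V(t)=1$ for all $t>0$. Every optimal selection has $f_t(x^*(t),t)=0$ almost everywhere, so both conclusions of Theorem 3 fail.

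## 3. APPLICATIONS

Conditions (A) and (B) survive two operations: deleting choices, and subtracting a price that depends only on the choice. They can thus be verified once for all menus.

### 3.1. *Mechanism Design*

An agent of type $t\in[0,1]$ gets utility $f(y,t)-q$ from an outcome $y$ in an arbitrary set $Y$ and a payment $q$. A direct mechanism $(y(\cdot),q(\cdot))$ is incentive compatible if each type weakly prefers its own assignment to that of any other type.

COROLLARY 1: *Suppose that the valuations $f(y,\cdot)$, $y\in Y$, are absolutely continuous and satisfy* (A) *or* (B). *Suppose that, at each $(y,t)\in Y\times(0,1)$, either $f_t(y,t)$ exists or $R(y,t)<\infty$. Then every incentive compatible mechanism satisfies*

$$q(t)=q(0)+f(y(t),t)-f(y(0),0)-\int_0^tf_t(y(s),s)\,ds.$$

*In particular, the allocation rule determines payments up to a constant.*

PROOF: Apply Theorem 3 to the menu $\{(y(s),q(s)):s\in[0,1]\}$. Incentive compatibility makes the maximum attained, and hence finite, at every type. *Q.E.D.*

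Continuous convex valuations have $R=0$, so the corollary covers them together with the differentiable valuations of Milgrom and Segal.[^3] Because the index is sublinear, (A) extends from outcomes to finite lotteries over outcomes. For a convex multidimensional type space, the corollary can be used along each segment on which its hypotheses hold.

The following valuations illustrate the exemption of steep slopes.

EXAMPLE 3: Let $y=(\sigma,z)\in\{-1,1\}\times[0,1]$ and $f(y,t)=\sigma\psi(t-z)$, where $\psi(s)=s\log|s|$ and $\psi(0)=0$. Slopes are unbounded above and below at every type, and no integrable bound exists.

Put $\delta=|t-z|>0$. For $r\le\delta/2$, the bound $|\psi''|\le2/\delta$ on the relevant interval gives $P(y,t,r)\le r^2/\delta$. For $r>\delta/2$, subtract the linear function $s\log r$ from $\psi$. The remainder $r\psi(s/r)$ is at most $Cr$ in magnitude on $[-3r,3r]$, so $P(y,t,r)\le Cr$. Thus

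$$R(y,t)\le C\sqrt{1+\log(1/\delta)},\qquad|f_t(y,t)|=|1+\log\delta|.$$

The second alternative in (B) holds with $\alpha=2$ for all small $\delta$, and the first holds with a constant $b$ for the remaining $\delta$. In every incentive compatible mechanism, $V$ is therefore absolutely continuous. An outcome with $z=t$ cannot be optimal at an interior differentiability point of $V$, since its payoff rises with infinite slope on one side of $t$. Hence $f_t(y(t),t)$ exists almost everywhere, and Theorem 3 gives the payment formula.

### 3.2. *Approximately Convex Payoffs*

Suppose that the payoffs obey a common bound

$$P(x,t,2^{-j})\le2^{-j}\omega_j\qquad\text{for all }x,\ t,\text{ and }j\ge0.\tag{16}$$

Summable sequences $\omega$ lead to the classical theory of semiconvex functions (Cannarsa and Sinestrari (2004), Zajíček (2018)). For the envelope formula, the dividing line is square summability.

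COROLLARY 2: *Let $\omega$ be positive, with $\frac34\omega_j\le\omega_{j+1}\le\omega_j$. Consider the problems with absolutely continuous payoffs satisfying* (16) *and with $V(0)$ and $V(1)$ finite. If $\sum\omega_j^2<\infty$, then in each of them $V$ is absolutely continuous, and* (1) *holds for any selection that is optimal almost everywhere. If $\sum\omega_j^2=\infty$, both conclusions fail in one of them.*

PROOF: In the first case $R$ is bounded everywhere, so both parts of Theorem 3 apply. In the second, divide the payoffs of Example 1 by $4\pi^2$. *Q.E.D.*

### 3.3. *Payoffs of Critical Smoothness*

For absolutely continuous $u$ and $1<p<\infty$, define

$$[u]_p=\Big(\int_0^1\!\!\int_0^1\frac{|u'(s)-u'(s')|^p}{|s-s'|^2}\,ds\,ds'\Big)^{1/p}.$$

This is the top-order seminorm of the Sobolev space $W^{1+1/p,p}$, which is $H^{3/2}$ when $p=2$. With any greater order of smoothness, bounded families have uniformly bounded derivatives, and the Milgrom–Segal theorem applies. At the critical order they need not.

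COROLLARY 3: *Consider the problems with absolutely continuous payoffs, $\sup_x[f(x,\cdot)]_p<\infty$, and $V(0)$ and $V(1)$ finite. If $1<p\le2$, then in each of them $V$ is absolutely continuous, and* (1) *holds for any selection that is optimal almost everywhere. If $2<p<\infty$, both conclusions fail in one of them.*

PROOF: Let $p\le2$ and $r=2^{-j}$. The interval $T=[0,1]\cap[t-r,t+r]$ has length between $r$ and $2r$. Subtracting an affine function shows that $P_u(t,r)\le\int_T|u'(s)-u'(s')|\,ds$ for almost every $s'$. Averaging over $s'\in T$ and using Jensen's inequality gives

$$\big(P_u(t,r)/r\big)^p\le2^pr^{-2}\int_T\int_T|u'(s)-u'(s')|^p\,ds\,ds'.$$

A pair $(s,s')$ contributes only when $r\ge|s-s'|/2$, and the sum of $r^{-2}$ over those dyadic $r$ is at most $C|s-s'|^{-2}$. Since the $\ell^2$ norm is at most the $\ell^p$ norm, $R_u(t)\le C[u]_p$ for every $t$. Both parts of Theorem 3 apply.

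For $p>2$, use Example 1 with $\omega_k=(k+2)^{-1/2}$, extending the functions by zero to $\mathbb R$. If $k(I)=k$ and $0<h\le2^{-j}$, then

$$\|\phi_I'(\cdot+h)-\phi_I'\|_p\le C2^{-k/p}\min\{1,2^{k-j}\}.$$

Each payoff has at most one term for each $k$. Splitting the range of $|s-s'|$ dyadically therefore gives

$$[f(I,\cdot)]_p^p\le C_p\sum_j\Big(\sum_k\omega_k2^{(j-k)/p}\min\{1,2^{k-j}\}\Big)^p\le C_p'\sum_k\omega_k^p<\infty.$$

The second step is Young's convolution inequality, since the weights decay geometrically in $|j-k|$. *Q.E.D.*

EXAMPLE 4: Let $X$ be the set of finitely supported real sequences with $\sum x_n^2\le1$, and let

$$f(x,t)=\sum_{n\ge1}x_nn^{-3/2}\sin(2\pi nt)-q(x),$$

where $q$ is any price function bounded below. Parseval's identity gives

$$[f(x,\cdot)]_2^2\le C\sum_n\frac{x_n^2}{n}\int_{\mathbb R}\frac{\sin^2(\pi nh)}{h^2}\,dh\le C.$$

So $V$ is absolutely continuous for every such $q$, and (1) holds whenever optimal choices exist almost everywhere. Yet, at every $t$,

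$$\sup_{x\in X}|f_t(x,t)|=2\pi\Big(\sum_{n\ge1}\frac{\cos^2(2\pi nt)}n\Big)^{1/2}=\infty.$$

The supremum is already infinite over the countably many rational sequences in $X$. Thus the Milgrom–Segal bound fails on every subinterval, even if its null sets may depend on $x$.

## 4. CONCLUSION

A bound on slopes controls the change in each payoff separately, and the value function inherits it. The results above use a different inherited property, a limit on downward bending, together with cancellation across scales. Like the Milgrom–Segal bound, the resulting conditions refer only to the family of payoff functions and are indifferent to how the choices are labeled.

The conditions are sufficient, and we do not claim that they are necessary in an individual problem. Their sharpness concerns classes of problems: the exponent $2$ in the index, the range $\alpha>1$, and the thresholds in Corollaries 2 and 3 cannot be improved. We have not determined the exact boundary in (B) on scales finer than powers of the logarithm.

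[^1]: Sinander assumes differentiable payoffs and uniform integrability of the functions $\sup_x|f(x,t+h)-f(x,t)|/h$. Let $b$ be a weak $L^1$ limit of these functions along a sequence $h\downarrow0$. Fatou's lemma gives $\int_T|f_t(x,\cdot)|\le\int_Tb$ for every $x$ and measurable $T$, so Theorem 3(B) covers this setting. Sinander also studies a converse, on which see Liu (2026); we do not address it.

[^2]: See Morand, Reffett, and Tarafdar (2015), Oyama and Takenawa (2018), and Clausen and Strub (2020). Classical results on Dini derivatives (Saks (1937)) also yield the integral formula for differentiable payoffs, if one already knows that the value is continuous, the maximum is attained everywhere, and the integrand is integrable. Those are hypotheses about the solution. Here continuity and integrability are conclusions, and attainment is needed only almost everywhere and only for the formula.

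[^3]: Chung and Olszewski (2007) obtain payoff equivalence from conditions on the type space when outcomes are lotteries over a finite set. Heydenreich, Müller, Uetz, and Vohra (2009) characterize it through a graph attached to the allocation rule. Carbajal and Ely (2013) study nondifferentiable valuations for which it can fail.
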